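# Each Resource Constraint Multiplies the Complexity of the Inference-Aware Policy Frontier by the Number of Units

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference-aware policy optimization chooses a treatment policy from the Pareto frontier between expected improvement and the $z$-score of its evaluation. Bastani, Bastani, and McLaughlin (2025) solve for this frontier: with $N$ units and $K$ treatments, it is a piecewise linear path with at most $NK$ pieces. They leave open how resource constraints affect the solution. We show that with $m$ constraints, the worst-case number of pieces is $\Theta(N^{m+1})$. For budget constraints, our bounds match up to a factor $C^{m+1}$ for all $N\ge6(m+1)$. The lower bound needs only one treatment, and it persists if the propensities may be approximated to any error below $1/3$. For capacity constraints, the same exponent is attained in a uniformly randomized trial with binary outcomes and equal capacities. Approximation does help in this case: under augmented inverse propensity weighting, the frontier has length polynomial in $N$ and $K$, whatever the means and variances.

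## 1. Introduction

A learned treatment policy is usually deployed only if a significance test shows that it beats the incumbent. Bastani et al. (2025), henceforth BBM, build this test into the optimization. They compute every policy that is Pareto optimal for expected improvement and expected $z$-score under inverse propensity weighting (IPW). Their solution treats each unit separately. A unit drops its treatments one at a time, a dropped treatment never returns, and the policy moves linearly between these events.

Many applications also limit resources. In BBM's refugee resettlement study, each location has a capacity, and the authors solve for the frontier numerically, one point at a time. Their conclusion asks how constraints such as budgets change the characterization. One might hope that a few shadow prices suffice to extend it, so that the frontier still has a description of roughly linear size.

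We show that no such extension exists, and we determine how large the description must be. Each constraint multiplies the worst-case number of pieces by a factor of order $N$. The reason is that, while one shadow price moves steadily, a group of units can make a second price oscillate about $N$ times. Each of these oscillations can drive $N$ oscillations of a third price, and so on.

### 1.1. Related Work

**Policy learning.** Treatment rules under resource limits have been studied for the single objective of expected welfare (Bhattacharya and Dupas 2012, Luedtke and van der Laan 2016). Chernozhukov et al. (2025) select policies from a frontier between estimated welfare and standard error, which they trace by conic programming. Bastani et al. (2026) study how much data is needed to find an improving policy. None of these papers counts the pieces of a frontier.

**Parametric optimization.** Piecewise linearity of mean-variance frontiers goes back to Markowitz (1956). Exponentially long solution paths are known for network flows (Zadeh 1973, Disser and Skutella 2019, Klimm and Warode 2019), support vector machines (Gärtner et al. 2012), and the Lasso (Mairal and Yu 2012). These constructions gain a constant factor from each added block of dimensions. Amenta and Ziegler (1999) gain a factor of order $N$ from every two dimensions, for shadows of polytopes. We take the idea of nesting from this literature, but we must gain a factor of order $N$ from every single constraint.

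Our upper bound is a standard count of the faces of a hyperplane arrangement. Such counts are often loose. For example, the count for the best $k$ of $N$ items with linearly varying values is $O(N^2)$, but the best set changes only $O(N^{4/3})$ times (Dey 1998). To our knowledge, the count was not previously known to be tight for separable quadratic programs with $m$ coupling constraints.

**Regularized transport.** With capacities, our problem is a weighted relative of quadratically regularized optimal transport (Blondel et al. 2018). González-Sanz et al. (2024) show that an entry can leave the support of such a plan and later return. We determine how often the support can change for a fixed number of destinations.

### 1.2. Contributions

We prove a general upper bound (Theorem 1), two matching lower bounds (Theorems 2 and 3), and a bound on the length of the frontier (Theorem 4). They have three consequences.

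- **Size of the frontier:** For a fixed number of treatments and $m$ constraints, the worst case is $\Theta(N^{m+1})$ pieces. BBM's linear bound is the case $m=0$.
- **Budgets:** Order $N$ units can each switch between certain treatment and certain control order $N^m$ times. Even a coarse description of the frontier policies needs $\Omega(N^{m+1})$ pieces.
- **Capacities:** An exact description is equally long. For separable variances, however, an approximate description has polynomial size, with an exponent that does not depend on $m$.

## 2. General Framework

We first define the constrained frontier (Section 2.1) and bound its size (Section 2.2). We then isolate the mechanism behind both lower bounds (Section 2.3). Proofs omitted from the main text are in Appendix A.

### 2.1. Problem Formulation

We use the model of BBM. Unit $n\in[N]$ has an outcome with mean $\mu_{n,t}$ and variance $\sigma_{n,t}^2>0$ under treatment $t\in\{0,\dots,K\}$. The observational policy has propensities $\pi^o_{n,t}>0$. For a policy $\pi\in(\Delta^K)^N$, write $w=\pi-\pi^o$. The expected improvement and the variance of its IPW estimate are

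$$
\tau(\pi)=\frac1N\sum_{n,t}\mu_{n,t}w_{n,t},\qquad
s^2(\pi)=\frac1{N^2}\sum_n\left[\sum_t\frac{\mu_{n,t}^2+\sigma_{n,t}^2}{\pi^o_{n,t}}w_{n,t}^2-\Big(\sum_t\mu_{n,t}w_{n,t}\Big)^2\right].\tag{1}
$$

The expected $z$-score is $\tau/s$. Since the outcome variances are positive, $s$ is a norm of $w$.

Let $D$ be the set of policies that satisfy $m$ *budget constraints*

$$\sum_{n,t}a_{i,n,t}\pi_{n,t}\le d_i,\qquad i\in[m],$$

with nonnegative costs $a_{i,n,t}$. A *capacity constraint* is the special case $\sum_n\pi_{n,t}\le d_t$. We assume that $\pi^o\in D$ and that $\tau_{\max}=\max_D\tau>0$.

For $\lambda\in[0,\tau_{\max}]$, let $\pi_\lambda$ minimize $s$ over $D$ subject to $\tau=\lambda$. For $\zeta\ge0$, let $\pi^*(\zeta)$ maximize $\zeta\tau-s^2$ over $D$. Both are unique. The overall shape of BBM's frontier survives the constraints.

**Proposition 1.** *As $\zeta$ increases, $\pi^*(\zeta)$ runs through the policies $\pi_\lambda$ in nondecreasing order of $\lambda$. The Pareto frontier of $(\tau,\tau/s)$ on $D$ is $\{\pi_\lambda:\lambda\in[\lambda_{\min},\tau_{\max}]\}$ for some $\lambda_{\min}>0$. It contains every $\pi^*(\zeta)$ that has a zero propensity.*

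**Definition 1.** For $\varepsilon\ge0$, let $B_\varepsilon$ be the least number of pieces of a continuous piecewise affine map $\tilde\pi:[\lambda_{\min},\tau_{\max}]\to(\Delta^K)^N$ such that $\|\tilde\pi(\lambda)-\pi_\lambda\|_\infty\le\varepsilon$ for all $\lambda$.

Thus $B_0$ counts the pieces of the frontier itself. Without constraints, BBM's characterization gives $B_0\le NK$.

### 2.2. Upper Bound

Given $\zeta$ and the $m$ shadow prices, the units decouple. The frontier is therefore governed by a curve in $m+1$ dimensions.

**Theorem 1.** *Let $H=2N+m$ if $K=1$, and $H=(K+1)2^{K+1}N+m$ otherwise. Every instance with $m$ budget constraints satisfies*

$$B_0\le\left(\frac{2eH}{m+1}\right)^{m+1}.$$

*If the constraints are capacities on all $K+1$ treatments, then $B_0=O_K(N^{K+1})$.*

### 2.3. Cascades of Prices

Our constructions use the zigzag function

$$G(x)=\sum_{i=1}^{L+1}(-1)^{i+1}\omega_i\,(i-x)_+,\qquad \omega_1=\dots=\omega_{L-1}=4,\quad\omega_L=3,\quad\omega_{L+1}=1.$$

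It satisfies $G(k)=(-1)^k$ for $k=0,\dots,L$. This is immediate for $k=L$ and $k=L-1$. The other values follow from $G(i-1)-2G(i)+G(i+1)=(-1)^{i+1}\omega_i$. The weights with odd index sum to $2L+1$, and those with even index sum to $2L-1$.

A *crossing* of a function is a closed interval at whose endpoints it has strictly opposite signs. When we count crossings, we require their interiors to be disjoint.

**Lemma 1.** *For $x\in[0,L]$, $y\in\mathbb R^m$, and scales $\kappa_1,\dots,\kappa_{m-1}\ge0$, put $y_0=x$ and $\kappa_0=1$, and let*

$$\Psi(y;x,\kappa)=\sum_{j=0}^{m-1}E_j(y_j,y_{j+1};\kappa_j)+\sum_{j=1}^mH_j(y_j).$$

*Assume the following.*

1. *Every term is continuous, and is convex and differentiable in $y$. The sum $\Psi$ is strongly convex in $y$, uniformly in $(x,\kappa)$.*
2. *For $j\ge1$, the functions $H_j$ and $E_j(\cdot,\cdot\,;0)$ are nonnegative and vanish at the origin.*
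3. *If $\kappa_j>0$, then $\partial_2E_j(k\kappa_j,0;\kappa_j)$ has sign $(-1)^k$ for $k=0,\dots,L$.*

*Then there are positive scales for which the last coordinate $y_m(x)$ of the minimizer of $\Psi$ has $L^m$ crossings.*

Here $y$ records price deviations, and $x$ moves along the frontier. Intuitively, the later stages can shrink $y_{j+1}$ toward zero but cannot change its sign. We can therefore use every stage without making it weaker than the one before.

## 3. Single Treatment Setting

We begin with $K=1$, where general budgets let us build a cascade directly (Section 3.1). We then discuss what this means for computing the frontier (Section 3.2).

### 3.1. Lower Bound for Budgets

Take $\pi^o_{n,t}=1/2$, $\mu_{n,1}=-\mu_{n,0}=\tau_n/2$, and $\sigma^2_{n,t}=\eta_n/4$. With $\alpha_n=\pi_{n,1}-1/2$, Eq. (1) becomes

$$\tau=\frac1N\sum_n\tau_n\alpha_n,\qquad s^2=\frac1{N^2}\sum_n\eta_n\alpha_n^2.$$

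Set each budget to the amount that $\pi^o$ spends. The constraints then read $\sum_nc_n\alpha_n\le0$, where $c_n\in\mathbb R^m$ is the cost of treatment minus the cost of control. Any vectors $c_n$ can be obtained from nonnegative costs.

Put $\gamma=2/(N\zeta)$. The optimality conditions show that $\alpha$ represents $\pi^*(\zeta)$ whenever some price vector $q\ge0$ satisfies

$$\alpha_n=\operatorname{clip}_{[-1/2,\,1/2]}\left(\frac{\tau_n-\langle c_n,q\rangle}{\gamma\eta_n}\right),\qquad\sum_nc_n\alpha_n=0.\tag{2}$$

A unit *reverses* when its treatment probability passes from $0$ to $1$, or from $1$ to $0$, along the frontier. Without constraints, no unit reverses.

**Theorem 2.** *Let $m\ge1$, $N\ge6(m+1)$, and $L=\lfloor N/(m+1)\rfloor-2$. There is an instance of the above form with $m$ budgets in which at least $L$ units each reverse at least $L^m$ times. For every $\varepsilon<1/3$, this instance satisfies*

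$$\frac12\left(\frac{N}{2(m+1)}\right)^{m+1}\le B_\varepsilon\le B_0\le\left(\frac{12N}{m+1}\right)^{m+1}.$$

The last inequality holds for every single-treatment instance of this size, by Theorem 1. So the worst case is determined up to a constant in the base, even when $m$ grows with $N$.

### 3.2. Discussion

**Permanent elimination.** One could force a short path by keeping BBM's rule that a dropped treatment never returns. A single capacity constraint can make this rule lose almost all of the improvement.

**Proposition 2.** *Let $N=4M+2$ with $M\ge1$, and allow at most half of the units to be treated. For every sufficiently small $\delta>0$, there is an instance with the following property. Every feasible policy that retains the zero propensities of $\pi_{\lambda_{\min}}$ has improvement at most $(2/N+\delta)\tau_{\max}$.*

*Proof.* Use three groups of sizes $M$, $M+1$, and $2M+1$. Give them $(\tau_n,\eta_n)=(1+\delta,\delta^2)$, $(1-\delta,\delta^2)$, and $(2,1)$, respectively.

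Until a propensity binds, the price in (2) is the precision-weighted mean effect, $q=1-\delta/(2M+1)+O(\delta^2)$. Across the groups, $\gamma\delta\alpha_n$ therefore equals

$$\left(1+\tfrac1{2M+1},\ -1+\tfrac1{2M+1},\ 0\right)+O(\delta).$$

The first group binds first, so $\pi_{\lambda_{\min}}$ treats it with certainty. In any feasible policy that does the same, the $\alpha_n$ of the third group sum to at most $1/2$. Hence $N\tau\le1/2+N\delta/4$. Treating exactly the third group gives $N\tau\ge N/4$. ∎

**What remains easy.** Theorem 2 concerns the policies on the frontier. Their two objective values remain easy to approximate. Because the $z$-score decreases in $\lambda$, solving on a geometric grid of values of $\lambda$ loses only a small factor in improvement and nothing in significance. The units that reverse in our construction have very small costs and variances, so they matter little to these aggregates.

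## 4. Multiple Treatment Setting

We now turn to capacities, as in refugee resettlement. The exponent is unchanged (Section 4.1), but for separable variances the total movement of the propensities is limited (Section 4.2).

### 4.1. Lower Bound for Capacities

**Theorem 3.** *Let $1\le m\le K$, and let $N\ge7(m+1)^2(m+3)$ be a multiple of $m+1$. Give treatments $1,\dots,m$ capacity $N/(m+1)$, and let $\pi^o$ be uniform. There are Bernoulli outcomes for which*

$$B_0\ge\frac12\left\lfloor\frac{N}{7(m+1)^2}\right\rfloor^{m+1}.$$

*Every success probability can be taken arbitrarily close to $1/4$ or $1/2$. The bound also holds if all $K+1$ treatments have this capacity.*

With Theorem 1, this gives a worst case of $\Theta(N^{m+1})$ for $m\le K$ capacities, and $\Theta(N^{K+1})$ when every treatment has one.

The difficulty is that we can no longer design the costs. In the limit we consider, a unit starts using a treatment according to how its price compares with the average price of the unit's other active treatments. We therefore take $y_j$ to be the price deviation of treatment $j$ minus the average deviation of treatments $0,\dots,j-1$. These are the classical Helmert contrasts. Their orthogonality turns every unwanted interaction between stages into a multiple of some $y_j^2$, which Lemma 1 tolerates.

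### 4.2. Length of the Pareto Frontier

Call the variance *separable* if $s^2(\pi)=\sum_{n,t}v_{n,t}w_{n,t}^2$ for positive weights $v_{n,t}$. This holds for IPW when $K=1$. It holds for every $K$ under augmented IPW with the true means, where $v_{n,t}=\sigma^2_{n,t}/(N^2\pi^o_{n,t})$. The proofs of Proposition 1 and Theorem 1 apply unchanged to separable variances, and both lower bounds are attained by separable instances.

**Theorem 4.** *Suppose that all constraints are capacities and that the variance is separable. Put $P=(N+1)(K+1)$. Then the frontier has length $O(P^3\log^2P)$ in the norm $\|\cdot\|_\infty$. Consequently, $B_\varepsilon=O(\varepsilon^{-1}P^3\log^2P)$ for $0<\varepsilon\le1$. The constants are absolute.*

The bound does not depend on the means, the variances, the capacities, or $m$. Budgets and capacities thus have the same exact complexity but very different approximate complexity. Intuitively, unequal costs let a small change for one unit pay for a large change for another. Capacities only allow one-for-one exchanges.

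## 5. Conclusion

BBM's description of the frontier has linear size because the units do not interact. Each shared resource multiplies its worst-case size by a factor of order $N$, and no more. Under budgets this growth survives coarse approximation. Under capacities with separable variance it does not.

Several questions remain. Our examples are finely tuned and say nothing about typical data. Theorem 3 uses two variance levels, and we do not know the exact exponent when there is only one. Finally, Theorem 4 does not cover plain IPW with $K\ge2$, whose variance is not separable.

## Appendix A. Proofs

### Proof of Proposition 1

The policy $\pi^*(\zeta)$ minimizes $s$ among policies with its improvement. Adding the optimality inequalities for two values of $\zeta$ shows that this improvement is nondecreasing in $\zeta$. Conversely, the constraints defining $\pi_\lambda$ are linear, so $\pi_\lambda$ maximizes $\zeta\tau-s^2$ for some multiplier $\zeta$. Comparison with $\pi^o$ gives $\zeta>0$ when $\lambda>0$.

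The function $f(\lambda)=s(\pi_\lambda)$ is convex, and $f(0)=0$. Let $[0,\lambda_{\min}]$ be the largest initial interval on which it is linear. The path is piecewise affine, as the next proof shows, so $\lambda_{\min}>0$. By convexity, $\lambda/f(\lambda)$ is constant on $(0,\lambda_{\min}]$ and strictly decreasing afterward. This identifies the frontier.

For $\lambda<\lambda_{\min}$, uniqueness gives $\pi_\lambda=\pi^o+(\lambda/\lambda_{\min})(\pi_{\lambda_{\min}}-\pi^o)$. All entries of this policy are positive. ∎

### Proof of Theorem 1

Given $(\zeta,p)\in\mathbb R^{m+1}$, where $p$ holds the multipliers of the budgets, the Lagrangian splits into one strictly concave quadratic problem for each unit.

Fix a unit and a nonempty set $S$ of treatments. The maximizer over vectors supported on $S$ with sum one is affine in $(\zeta,p)$. It solves the unit's problem exactly when $K+1$ affine inequalities hold: nonnegativity on $S$, and the sign conditions on the multipliers off $S$. When $K=1$, the solution is a clipped affine function, and two hyperplanes suffice.

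Collect these hyperplanes for all units, together with the $m$ hyperplanes $p_i=0$. There are at most $H$ of them. The maximum number $F(H,k)$ of sign patterns of $H$ affine functions on $\mathbb R^k$ satisfies $F(H,k)\le F(H-1,k)+2F(H-1,k-1)$. Hence, for $H\ge k$,

$$F(H,k)\le\sum_{i\le k}2^i\binom Hi\le(2eH/k)^k.$$

On the region with a given sign pattern, the Lagrangian maximizer is affine and the set of positive multipliers is fixed. So the points of that region which satisfy all the optimality conditions form a convex set. Its projection to the $\zeta$-axis is an interval on which $\pi^*$ is affine. These intervals cover $[0,\infty)$. On each of them, the policy is either constant or affine in $\lambda$. This proves the first bound.

If every treatment has a capacity, subtracting $\min_tp_t$ from all multipliers preserves the optimality conditions. We then only need the sign patterns inside the $K+1$ hyperplanes $p_t=0$, each of which has dimension $K+1$. ∎

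### Proof of Lemma 1

By assumption 1, the minimizer is unique and continuous in $(x,\kappa)$.

We first prove a sign rule. Suppose that $\kappa_i=0$ for all $i>j$. Let $y$ be the minimizer, and suppose that $g=\partial_2E_j(y_j,0;\kappa_j)\ne0$. We claim that

$$g\,y_{j+1}<0.\tag{3}$$

Freeze $y_1,\dots,y_j$. Up to a constant, what remains of $\Psi$ is $E_j(y_j,y_{j+1};\kappa_j)+R(y_{j+1},\dots,y_m)$, where $R\ge0=R(0)$ by assumption 2. Thus $\nabla R(0)=0$. Since $g\ne0$, the origin does not minimize this function. Therefore

$$E_j(y_j,y_{j+1};\kappa_j)\le E_j(y_j,y_{j+1};\kappa_j)+R(y_{j+1},\dots,y_m)<E_j(y_j,0;\kappa_j),$$

and convexity gives (3).

Start with $\kappa_1=\dots=\kappa_{m-1}=0$. By (3) and assumption 3, $y_1$ alternates in sign at $x=0,\dots,L$. It therefore has $L$ crossings.

Suppose that $y_j$ has $L^j$ crossings, with $j<m$ and $\kappa_j=\dots=\kappa_{m-1}=0$. Raise $\kappa_j$ to a small positive value. By continuity, the values of $y_j$ at the finitely many endpoints keep their signs and exceed $L\kappa_j$ in absolute value.

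Traverse a crossing from its negative end, and mark the first points at which $y_j$ equals $0,\kappa_j,\dots,L\kappa_j$. They occur in this order. By (3), $y_{j+1}$ alternates in sign at these points. Hence $y_{j+1}$ has $L^{j+1}$ crossings, which completes the induction. ∎

### Proof of Theorem 2

**Step 1: The cascade.** Apply Lemma 1 with $H_j(y)=y^2/2$ and

$$E_j(y,y';\kappa)=\frac12\sum_{i=1}^{L+1}\omega_i\big(i\kappa-y-(-1)^iy'\big)_+^2.$$

Assumption 3 holds because $\partial_2E_j(y,0;\kappa)=\kappa G(y/\kappa)$. Fix the resulting scales.

**Step 2: Units that realize it.** Let $\gamma_0$ be large, and define

$$\gamma=\gamma_0-x/m,\qquad b_j=m-j,\qquad q_j=\gamma b_j+y_j\quad(j=0,\dots,m).$$

The prices are $q=(q_1,\dots,q_m)$. Note that $q_0=m\gamma_0$ is a constant and that $q_m=y_m$. We use three kinds of units.

*Hinge units.* For each $j\in\{0,\dots,m-1\}$ and $i\in[L+1]$, let $u=e_j+(-1)^ie_{j+1}\in\mathbb R^{\{0,\dots,m\}}$. Let $k=\langle u,b\rangle\ge1$, and let $u'$ be $u$ with coordinate $0$ deleted. Create a unit with

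$$c_n=2k\omega_iu',\qquad\eta_n=4k^2\omega_i,\qquad\tau_n=2k\omega_i(i\kappa_j-u_0q_0).$$

Put $\ell=i\kappa_j-y_j-(-1)^iy_{j+1}$. The argument of the clip in (2) is $-1/2+\ell/(2k\gamma)$. For bounded $y$ and large $\gamma_0$, it follows that

$$\gamma c_n\alpha_n=-\tfrac\gamma2c_n-\nabla_y\big(\tfrac12\omega_i\ell_+^2\big).$$

*Damping units.* For each $j\in[m]$, create a unit with $c_n=2me_j$, $\eta_n=4m^2$, and $\tau_n=0$. Since $b_j<m$, it is not clipped for large $\gamma_0$. Thus $\gamma c_n\alpha_n=-\gamma b_je_j-y_je_j$.

*An anchor unit.* Its cost vector is $\sum_{\text{hinge}}c_n+2\sum_{j\ge1}b_je_j$, and it has $\eta_n=1$. Its effect is so large that $\alpha_n=1/2$ throughout.

Summing over these units gives $\gamma\sum_nc_n\alpha_n=-\nabla_y\Psi$. Fix $\gamma_0$ and the anchor's effect so that this identity holds for all $x\in[0,L]$ and all $y$ within distance one of $y(x)$.

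**Step 3: Units that reverse.** There remain $M=N-m(L+2)-1\ge L+1$ units. Choose $\kappa_m>0$ so small that every crossing of $y_m$ contains a monotone sequence $x_0,\dots,x_M$ with $y_m(x_k)=k\kappa_m$. For a small $\rho>0$, give the $i$th remaining unit

$$c_n=\rho e_m,\qquad\eta_n=\rho^2,\qquad\tau_n=\rho(i-\tfrac12)\kappa_m.$$

Its contribution $\gamma c_n\alpha_n$ is minus the gradient of a convex function of $y_m$, and has norm at most $\rho\gamma_0/2$. Add these $M$ convex functions to $\Psi$. The new minimizer satisfies both equations in (2). Since $\Psi$ is $1$-strongly convex, it lies within $M\rho\gamma_0/2$ of the old minimizer.

For small $\rho$, the $i$th unit is therefore untreated with certainty at $x_k$ if $i\le k$, and treated with certainty if $i>k$.

Finally, add a large constant $T$ to every price and $T\langle c_n,\mathbf 1\rangle$ to every $\tau_n$. This makes $q\ge0$ and leaves $\alpha$ unchanged. By (2) and Proposition 1, all these policies lie on the frontier, ordered by $x$. Each of the $M$ units reverses in each of the $L^m$ crossings.

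**Step 4: Counting pieces.** At the points $x_{2i-2},x_{2i-1},x_{2i}$ of a crossing, units $2i-1$ and $2i$ of Step 3 have control probabilities $(0,1,1)$ and $(0,0,1)$. The three policies are distinct, so their values of $\lambda$ are strictly monotone. Write the middle value as a convex combination of the outer two, with weight $\theta$ on the third.

Suppose that an approximation with error below $1/3$ were affine on this range. The first unit would force $2/3<(1-\theta)/3+\theta$, so $\theta>1/2$. The second would force $1/3>2\theta/3$, so $\theta<1/2$. Hence the approximation has a breakpoint strictly inside the range.

There are $\lfloor M/2\rfloor L^m\ge L^{m+1}/2$ such ranges with disjoint interiors, and $L\ge N/(2(m+1))$. The upper bound follows from Theorem 1 with $H\le13N/6$. ∎

### Proof of Theorem 3

Put $d=N/(m+1)$ and $L=\lfloor N/(7(m+1)^2)\rfloor\ge m+3$. We first study the separable problem of maximizing

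$$F_\gamma(\pi)=\sum_{n,t}\nu_{n,t}\pi_{n,t}-\frac\gamma2\sum_nh_n\sum_t\pi_{n,t}^2,\qquad h_n\in\{1,2\},$$

over $D$. Step 5 transfers the result to Bernoulli outcomes. A feasible $\pi$ is optimal if there are numbers $\beta_n$ and prices $q_t\ge0$, positive only at binding capacities, such that

$$\gamma h_n\pi_{n,t}=(R_{n,t})_+,\qquad R_{n,t}=\nu_{n,t}-q_t-\beta_n.\tag{4}$$

We call $R_{n,t}$ the *score* of the pair $(n,t)$.

**Step 1: The response of one unit.** Let $\gamma=\gamma_0-x$, with $\gamma_0$ large and $x\in[0,L]$. Put $b_0=0$ and $b_1=\dots=b_m=1$. We look for prices $q_t=\gamma b_t+r_t$ for $t\le m$, with $r_0=0$, and we set $q_t=0$ for $t>m$. A bar with subscript $S$ denotes an average over $S$.

A unit is specified by:

- a weight $h$;
- a set $S\subseteq\{0,\dots,m\}$ of size $k\ge1$;
- a probability vector $p$ with support $S$;
- optionally, a *marginal treatment* $u\in\{0,\dots,m\}\setminus S$ with an offset $\delta$.

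Its values are $\nu_t=\gamma_0(b_t+hp_t)$ for $t\in S$, $\nu_u=\gamma_0b_u+\delta$, and $\nu_t=-\gamma_0$ otherwise. Define

$$\ell=\delta-r_u+\bar r_S-x\left(\frac hk-b_u+\bar b_S\right),\qquad
\psi=\frac1{2h}\sum_{t\in S}(r_t-\bar r_S)^2+\frac{k}{2h(k+1)}\ell_+^2,$$

with $\ell_+=0$ if there is no marginal treatment. Let $\phi_t=1/k-(b_t-\bar b_S)/h$ on $S$, and $\phi_t=0$ elsewhere.

Take $\beta=x\bar b_S-\bar r_S+hx/k+\ell_+/(k+1)$. Substitution gives

$$R_t=h\,(\gamma_0p_t-x\phi_t-\partial_{r_t}\psi)\quad(t\in S),\qquad R_u=\ell-\frac{\ell_+}{k+1}.$$

For bounded $r$ and large $\gamma_0$, the scores on $S$ are positive and those outside $S\cup\{u\}$ are negative. The score $R_u$ has the sign of $\ell$. Thus (4) gives

$$\gamma\pi_n=\gamma_0p-x\phi-\nabla_r\psi.\tag{5}$$

The entries of $\pi_n$ sum to one, because $\psi$ depends only on differences of the $r_t$.

If $h=1$ and $0\in S$, then $\bar b_S=(k-1)/k$. In that case $\phi=e_0$, and $\ell$ does not involve $x$.

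**Step 2: The stages.** Let $A_j=\{0,\dots,j-1\}$ and $y_j=r_j-\bar r_{A_j}$ for $j\in[m]$. These are linear coordinates for $r$. The usual update formula for a sum of squares gives

$$Q_j:=\frac12\sum_{t\in A_j}(r_t-\bar r_{A_j})^2=\frac12\sum_{i=1}^{j-1}\frac i{i+1}y_i^2.$$

Fix $j\in\{1,\dots,m-1\}$. Write $y=y_j$ and $z=r_{j+1}-\bar r_{A_j}=y_{j+1}+y/(j+1)$. Stage $j$ uses four types of units, all with $h=1$:

| Type | $S$ | $u$ | $\psi$ |
|---|---|---|---|
| I | $A_j$ | $j+1$ | $Q_j+\frac j{2(j+1)}(\delta-z)_+^2$ |
| II | $A_j\cup\{j+1\}$ | $j$ | $Q_j+\frac j{2(j+1)}z^2+\frac{j+1}{2(j+2)}\big(\delta-y+\frac z{j+1}\big)_+^2$ |
| III | $A_j\cup\{j+1\}$ | none | $Q_j+\frac j{2(j+1)}z^2$ |
| IV | $\{j,j+1\}$ | none | $\frac14(z-y)^2$ |

A type I unit *at $a$* has $\delta=a/(j+1)$. A type II unit *at $a$* has $\delta=j(j+2)a/(j+1)^2$. For the four types, the derivatives $\partial\psi/\partial y_{j+1}$ at $y_{j+1}=0$ equal $j/(j+1)^2$ times

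$$-(a-y)_+,\qquad y+(a-y)_+,\qquad y,\qquad-\tfrac{j+1}2\,y,$$

respectively.

For each $i\in[L+1]$, place $\omega_i$ units at $i\kappa_j$. Use type II for odd $i$ and type I for even $i$. With $J=\lceil(2L+1)/(j+1)\rceil$, add $2J$ units of type IV and $J(j+1)-(2L+1)$ units of type III.

Let $E_j$ be the sum of $\psi$ over this stage, with the terms $Q_j$ removed. The linear terms in the derivative cancel, so

$$\partial_2E_j(y,0;\kappa_j)=\frac j{(j+1)^2}\,\kappa_jG(y/\kappa_j).$$

The stage has at most $6L+m+1$ units.

Stage $0$ uses two further types:

| Type | $h$ | $S$ | $u$ | $\delta$ for a unit at $a$ | $\psi$ | $\partial\psi/\partial y_1$ at $y_1=0$ |
|---|---|---|---|---|---|---|
| V | 2 | $\{0\}$ | $1$ | $a$ | $\frac18(a-x-y_1)_+^2$ | $-\frac14(a-x)_+$ |
| VI | 1 | $\{1\}$ | $0$ | $2a$ | $\frac14(2a-2x+y_1)_+^2$ | $(a-x)_+$ |

Place $\omega_i$ units of type VI at each odd $i\in[L+1]$, and $4\omega_i$ units of type V at each even $i$. Add one unit of type VI at $2L$ and eight units of type V at $L$. Let $E_0$ be $-xy_1$ plus the sum of their functions $\psi$. For $x\in[0,L]$,

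$$\partial_2E_0(x,0)=-x+G(x)+(2L-x)-2(L-x)=G(x).$$

Finally, add two *input units* with $S=\{0,1\}$ and no marginal treatment. Add $L$ *output units* with $S=A_m$, $u=m$, and, for now, $\delta=0$. All of these have $h=1$. An output unit has $\ell=\delta-y_m$.

The number of units so far is at most

$$(10L+6)+2+L+(m-1)(6L+m+1)=(6m+5)L+m^2+7\le7(m+1)L\le d.$$

**Step 3: Meeting the capacities.** We choose the vectors $p_n$ so that

$$\sum_n(p_n-\phi_n)=e_1-e_0.\tag{6}$$

Units with $|S|=1$ have $p=\phi$. Every other unit with $0\in S$, except the input units, puts a small mass $\theta>0$ on each nonzero treatment in $S$. Let $\Theta_t$ be the total mass placed on treatment $t$ in this way.

The type IV units of stage $j$ have $\phi=(e_j+e_{j+1})/2$. Starting from $\phi$, let them jointly move mass $\sum_{t>j}\Theta_t$ from $j+1$ to $j$. Let each input unit put mass $(1-\sum_t\Theta_t)/2$ on treatment $1$. Then (6) holds, and for small $\theta$ every $p_n$ has the required support.

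Each stage has an even number of type IV units, so $\sum_np_n$ is an integer vector. Its entries are at most $d$. Add units with $h=1$, $|S|=1$, and no marginal treatment until each of the entries $0,\dots,m$ equals $d$. These units have $\psi=0$ and preserve (6). There are now exactly $N$ units.

Define $\Psi=\sum_n\psi_n-x(r_1-r_0)$. Summing (5) and using (6) gives, on treatments $0,\dots,m$,

$$\gamma\sum_n\pi_n=\gamma d\,\mathbf 1-\nabla_r\Psi.$$

At the minimizer of $\Psi$, each of these treatments therefore has load $d$, and the others have load zero. The function $\Psi$ does not depend on $\gamma_0$, so we may choose $\gamma_0$ last. For large $\gamma_0$, the prices $q_1,\dots,q_m$ are positive and the others are zero. Hence (4) certifies optimality under either set of capacities in the theorem.

**Step 4: Applying Lemma 1.** Collect the terms $Q_j$ and the contributions of the input and output units into functions $H_i(y_i)$. These are nonnegative and vanish at zero. The input units and type IV units contribute positive multiples of $(r_{j+1}-r_j)^2$ for every $j=0,\dots,m-1$, so $\Psi$ is uniformly strongly convex. Assumption 2 is clear from the first table, and Step 2 verified assumption 3. Lemma 1 gives $L^m$ crossings of $y_m$.

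Now change the offset of the $i$th output unit to $(i-\frac12)\kappa_m$. For small $\kappa_m>0$, the crossings persist, and each contains a monotone sequence $x_0,\dots,x_L$ with $y_m(x_k)=k\kappa_m$. The score of output unit $k$ for treatment $m$ is strictly positive at $x_{k-1}$ and strictly negative at $x_k$. This gives $L^{m+1}$ intervals with disjoint interiors.

**Step 5: Bernoulli outcomes.** Let $\mu_{n,t}=h_n/4+\xi\nu_{n,t}$ for small $\xi>0$. Then $\mu_{n,t}^2+\sigma_{n,t}^2=\mu_{n,t}$. Take $\zeta=(K+1)/(2N\gamma\xi)$. Since $\sum_tw_{n,t}=0$ and $\pi^o$ is uniform, Eq. (1) gives, on $D$,

$$\frac N{\zeta\xi}\big(\zeta\tau-s^2\big)=F_\gamma+\text{constant}+O(\xi).$$

The last term is a quadratic polynomial with coefficients of order $\xi$. Call the right side $F^\xi$.

Fix one of the finitely many points $x_k$. As $\xi\to0$, the maximizer $\pi^\xi$ of $F^\xi$ tends to the maximizer $\pi$ of $F_\gamma$. So entries with a positive score are positive in $\pi^\xi$ for small $\xi$.

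Entries with a negative score are exactly zero, by the exposed-face argument of Burke and Moré (1994). Indeed, (4) gives

$$\partial_{n,t}F_\gamma(\pi)=q_t+\beta_n-(-R_{n,t})_+.$$

Hence every maximizer of $\langle\nabla F_\gamma(\pi),\cdot\rangle$ over $D$ vanishes wherever $R_{n,t}<0$. The policy $\pi^\xi$ maximizes $\langle\nabla F^\xi(\pi^\xi),\cdot\rangle$ over $D$, and this linear function converges to the previous one. Since $D$ has finitely many vertices, for small $\xi$ all its maximizers also maximize the limit.

By Proposition 1, the policies at the points $x_k$ lie on the frontier. We obtain $L^{m+1}$ intervals of $\lambda$, with disjoint interiors, whose two endpoint policies have different supports. The support is constant in the interior of a linear piece, so each interval contains an endpoint of a piece.

Each of the $B_0-1$ interior breakpoints lies in at most two intervals, and each end of the frontier lies in at most one. Therefore $2B_0\ge L^{m+1}$. ∎

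### Proof of Theorem 4

We use a lemma of Goemans, published in Radzik (1998): *if $g\in\mathbb R^P$ and $\chi_1,\dots,\chi_J\in\{-1,0,1\}^P$ satisfy $0<\langle g,\chi_{i+1}\rangle\le\frac12\langle g,\chi_i\rangle$ for all $i<J$, then $J=O(P\log P)$.* Consequently, the positive numbers $\langle g,\chi\rangle$ with $\chi\in\{-1,0,1\}^P$ meet only $O(P\log P)$ dyadic intervals $[2^k,2^{k+1})$.

Give each unconstrained treatment capacity $N+1$. Append to $\pi$ a row that records the unused capacities. The result is a nonnegative matrix with $P$ entries and fixed row and column sums. Write $\tau=\langle g,w\rangle$ and $s^2=\sum_ev_ew_e^2$, with $g_e=v_e=0$ on the added row.

Consider an open interval of $\zeta$ on which $\pi^*$ is affine, with derivative $w'\ne0$. The matrix $w'$ has zero row and column sums, and is supported on entries that are positive throughout the interval. By flow decomposition, it is a positive combination of at most $P$ signed cycle vectors that agree with it in sign. So there is a cycle $C$, with signed vector $\chi$, on which

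$$\chi_ew'_e=|w'_e|\ge\|w'\|_\infty/P.$$

Both $\chi$ and $-\chi$ are feasible directions. Throughout the interval, optimality therefore gives

$$\zeta\langle g,\chi\rangle=2\sum_{e\in C}v_e\chi_ew_e.\tag{7}$$

Define $\rho_\chi=\langle g,\chi\rangle/(2\sum_{e\in C}v_e)$. The denominator is positive because every cycle passes through the row of some unit. Since $|w_e|\le1$ on those rows, (7) gives $\zeta\rho_\chi\le1$. Differentiating (7) shows that $\rho_\chi$ is a weighted average of the numbers $|w'_e|$ on $C$. Hence

$$\|w'\|_\infty\le P\rho_\chi\qquad\text{and}\qquad\zeta\le1/\rho_\chi.$$

Group the pieces of the path by the dyadic interval $[2^k,2^{k+1})$ that contains $\rho_\chi$. The pieces in one group lie in $[0,2^{-k}]$ and have speed at most $P2^{k+1}$. Their total length is therefore at most $2P$.

By the lemma, the numerators of the ratios $\rho_\chi$ meet $O(P\log P)$ dyadic intervals, and so do the denominators. There are thus $O(P^2\log^2P)$ groups, and the length of the path is $O(P^3\log^2P)$.

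Finally, cut the frontier into arcs of length at most $\varepsilon$, and interpolate linearly in $\lambda$ on each arc. This gives the bound on $B_\varepsilon$. ∎
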